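# A Short Proof of the Upper Bounds for Differentially Oblivious Sorting, Merging, and Range Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Chung, Maggs, and Shi showed that stable sorting of one-bit keys, and merging, take only $O(N\log\log N)$ time if the memory access pattern has to be $(\epsilon,\delta)$-differentially private, for constant $\epsilon$ and $\delta=2^{-\log^2N}$. We give a short proof of their sorting and merging theorems for general $\epsilon$, $\delta$ and key length, in their model of opaque records and $O(1)$ CPU registers.

The proof rests on one observation. If the ones in each prefix of a binary word are counted with binary-tree noise added both to the prefix length and to the count, the result is private under insertion of a letter. These counts confine each stage of sorting or merging to two short windows of memory. The resulting merge uses only comparisons and has no restriction on the key universe. With a short interior point mechanism, the same idea also gives their range query data structure, for a known bound $N$ on insertions and a universe of word-sized keys of size $U$ with $\log^*U=O(\log\log N)$.

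**Key Words and Phrases:** differential obliviousness, access patterns, sorting, merging

## 1 INTRODUCTION

Consider a server on which two sorted tables of encrypted records are being merged. The server cannot read the keys. It can, however, watch the two read pointers advance, and from this it learns exactly how the tables interleave.

**The price of full obliviousness.** The leak disappears if the access pattern does not depend on the input. When records are opaque, this costs $\Omega(N\log N)$ operations for merging [19], and even for stably sorting one-bit keys [17].

**The theorems of Chan et al.** Chan, Chung, Maggs, and Shi [6] ask only that the access pattern be differentially private, and show that the overhead then falls from $\log N$ to $\log\log N$. Their merging proof is the longest part of the argument. It forms bins of random load, finds a private interior point in each bin, makes that mechanism oblivious, proves a composition lemma for binning, and analyzes a buffer of partly merged bins.

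**Our contribution.** Sorting by one bit and merging are both governed by a binary word: the sequence of key bits, or the sequence telling which array supplies each output. Let $f(t)$ count the ones among its first $t$ letters. Our algorithms reveal only
$$g_j=f(js+\eta_j)+\xi_j,\qquad j=1,2,\ldots,$$
where $s$ is a block length and $\eta,\xi$ are independent copies of binary-tree noise. Inserting a letter shifts both the later positions and the later counts. The noise $\eta$ hides the first shift and $\xi$ hides the second. This is the entire privacy argument for sorting and merging. The algorithms keep no records in a buffer between blocks and have no failure case.

### 1.1 Differential Obliviousness

The *access pattern* of an execution is its sequence of memory addresses, each marked as a read or a write. An algorithm is *$(\epsilon,\delta)$-differentially oblivious* [6] if, for all neighboring inputs $I,I'$ and all sets $S$,
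$$\Pr[\mathbf{Accesses}(I)\in S]\le e^\epsilon\Pr[\mathbf{Accesses}(I')\in S]+\delta .$$
Array lengths are public. Two sorting inputs are neighbors if they differ in one position. Two merging inputs are neighbors if, in each of the two arrays, the multisets of records differ by replacing at most one record. Section 5.1 gives the definition for data structures.

### 1.2 Our Results

We reprove the three upper bounds of [6] in the model of Section 2.1. The lower bounds of that paper are not considered here. In time bounds, a logarithm smaller than $1$ is read as $1$. Put
$$\Lambda=\log\tfrac1\epsilon+\log\log N+\log\log\tfrac1\delta .$$
All the algorithms are correct, and meet their time bounds, on every execution.

#### 1.2.1 Sorting

**Theorem 1.1.** *For every $\epsilon>0$ and $0<\delta<1$, there is an $(\epsilon,\delta)$-differentially oblivious algorithm that stably sorts $N$ records with $k$-bit keys in time $O(kN\Lambda)$.*

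This gives Theorem 1.2 of [6], whose bound has $\log(k/\epsilon)$ in place of $\log(1/\epsilon)$.

#### 1.2.2 Merging

**Theorem 1.2.** *For every $\epsilon>0$ and $0<\delta<1$, there is a comparison-based $(\epsilon,\delta)$-differentially oblivious algorithm that merges two sorted arrays of total length $N$ in time $O(N\Lambda)$.*

This gives Theorems 1.5 and 5.3 of [6], without the bound on the key universe assumed there.

#### 1.2.3 Data Structures

**Theorem 1.3.** *Let $\epsilon>0$ be constant, let $N$ be a known bound on the number of insertions, and let $\delta=2^{-\log^2N}$. Suppose that keys lie in $[0..U-1]$, where $\log^*U=O(\log\log N)$, and that XOR, shifts and bit length of keys take unit time. There is an adaptively $(\epsilon,\delta)$-differentially oblivious data structure with the following properties.*

- *An insertion takes amortized time $O(\log N\log\log N)$.*
- *A public range query matching $L$ records returns a superset of them in time $O(L+\operatorname{poly}\log N)$, and touches $O(\log N)$ contiguous regions of memory.*

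This is Theorem 1.6 of [6], whose formal version (Theorems 6.3 and 6.4) also bounds $\log^*U$ in this way.

### 1.3 Closely Related Work

The plan of following private prefix sums and sorting small batches obliviously comes from [6]. Komargodski and Shi [16] extend it to Turing machines. Guo, Hong, and Li [13] merge using private summaries of the keys, with a polynomial-size universe and polylogarithmic private memory.

The work closest to our main lemma concerns privacy under insertions and deletions. Zhou, Shi, Chan, and Maimon [20] observe that a differentially oblivious algorithm need not map neighbors to neighbors, and they construct a compaction algorithm that is private for edit distance. This issue affects the radix sort in [6, Section 3.2]: after one pass, neighboring inputs may differ in many positions, so the one-bit theorem there does not apply directly to the next pass.

The construction in [20], and the edit-private counters of Andersson et al. [2] and Chan et al. [8], cut the input into bins of random sizes. They need a coupling argument to confine an edit to a few bins, and they must also hide the accumulated bin boundaries. Our $j$-th sampling position always stays in the $j$-th public block. Hence the one block affected by an edit is known before any noise is drawn, and a fixed translation of the noise replaces the coupling.

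Most of our ingredients are known.

- Binary-tree noise is due to [7, 11], and binomial noise to [10].
- Bun et al. [5] apply tree noise to cut positions in sorted data in order to release quantiles; see also [14].
- The lattice path of a merge is familiar from parallel merging [18].
- Like [6], our data structure keeps sorted arrays of doubling sizes [4].
- Our interior point mechanism is a variant of the recursions in [3, 5, 15]. It uses the cumulative adjacency of Cohen et al. [9], who already achieve sample size $\tilde O(2^{\log^*U})$ under that relation.

We prove everything that we need about these ingredients. Only sorting networks, Hoeffding's inequality and balanced search trees are used without proof.

### 1.4 Paper Organization

Section 2 fixes the model and the noise. Section 3 proves the main lemma and Theorem 1.1. Section 4 proves Theorem 1.2. Section 5, which the first two theorems do not need, proves Theorem 1.3.

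## 2 DEFINITIONS AND PRELIMINARIES

### 2.1 Model of Computation

We use the balls-and-bins RAM of [6]. The CPU has $O(1)$ private registers and private fair coins. A word holds an address or a record, and a record is a key with an opaque payload. A *conditional write* reads a cell and writes back either its old content or a new one, so the condition stays hidden.

An *oblivious sort* sorts $n$ items in time $O(n\log n)$ by compare-exchanges whose positions depend only on $n$ [1, 12].

### 2.2 A Distance Between Distributions

Fix $\delta$ and put $\tau=\delta/2$. For discrete random variables $X,Y$, define
$$d(X,Y)=\sup_S\left|\ln\frac{\Pr[X\in S]+\tau}{\Pr[Y\in S]+\tau}\right| .$$
This is a convenient form of the usual bookkeeping for group privacy.

**Fact 2.1.**

(a) *$d$ is symmetric and satisfies the triangle inequality.*

(b) *Suppose two experiments first draw $\omega$ from the same distribution. If their outcomes are within distance $c$ given each value of $\omega$, then their outcomes are within distance $c$.*

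(c) *Applying the same randomized map to $X$ and $Y$ does not increase $d$.*

(d) *If $d(X,Y)\le\min(\epsilon,1)$, then $\Pr[X\in S]\le e^\epsilon\Pr[Y\in S]+\delta$ for all $S$.*

*Proof.* Part (a) is clear. The inequality $\Pr[X\in S]+\tau\le e^c(\Pr[Y\in S]+\tau)$ is preserved by averaging, which gives (b). For (c), fix the coins of the map using (b) and take preimages. Part (d) follows from $(e-1)\tau\le\delta$. ∎

### 2.3 Bounded Noise

Given a parameter $0<\alpha\le1$, put
$$h=\lceil\log_2(N+1)\rceil,\qquad R=\left\lceil 32\alpha^{-2}\ln\tfrac1{\alpha\tau}\right\rceil .$$
Then
$$\log(hR)=O\!\left(\log\tfrac1\alpha+\log\log N+\log\log\tfrac1\delta\right).\tag{1}$$

**Lemma 2.2.** *If $Z\sim\mathrm{Bin}(R,\frac12)$, then $d(Z,Z\pm1)\le\alpha$.*

*Proof.* Let $x_0=(R+1)/(2+\alpha)$. For $x_0\le x\le R$,
$$\frac{\Pr[Z=x]}{\Pr[Z+1=x]}=\frac{R+1-x}{x}\le1+\alpha .$$
Since $\alpha R\ge8$, we have $R/2-x_0\ge(\alpha R-2)/6\ge\alpha R/8$. Hoeffding's inequality, $\Pr[Z\le R/2-t]\le e^{-2t^2/R}$, gives $\Pr[Z<x_0]\le\alpha\tau$. Therefore
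$$\Pr[Z\in S]+\tau\le(1+\alpha)(\Pr[Z+1\in S]+\tau).$$
The map $x\mapsto R+1-x$ exchanges the laws of $Z$ and $Z+1$, which gives the reverse inequality. The case $Z-1$ follows by translation. ∎

For $m\le N$, *tree noise* is the vector $\eta=(\eta_0,\ldots,\eta_m)$ given by
$$\eta_j=\sum_{\ell=0}^{h-1}Z_{\ell,\lfloor j/2^\ell\rfloor},$$
where the $Z_{\ell,i}$ are independent $\mathrm{Bin}(R,\frac12)$ variables. Always $0\le\eta_j\le hR$. The vector can be sampled in time $O((m+1)hR)$ with a fixed access pattern. Write $\mathbf 1_{>q}$ and $\mathbf 1_{=q}$ for the indicator vectors of $\{j>q\}$ and $\{q\}$.

**Lemma 2.3.** *For $0\le q\le m$, $b\in\{0,1\}$ and $c\in\{-1,0,1\}$,*
$$d(\eta,\ \eta+b\mathbf 1_{>q}+c\mathbf 1_{=q})\le2h\alpha .$$

*Proof.* Changing $Z_{\ell,i}$ by one changes $\eta$ by one on the dyadic interval $\{j:\lfloor j/2^\ell\rfloor=i\}$. Group the indices $j>q$ by the highest bit in which they differ from $q$. This partitions them into at most $h$ dyadic intervals, and $\{q\}$ is one more. So the translation changes at most $h+1\le2h$ of the variables $Z_{\ell,i}$, each by one. Apply Lemma 2.2 and Fact 2.1 to one variable at a time. ∎

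## 3 DIFFERENTIALLY OBLIVIOUS SORTING

### 3.1 Intuition

In a stable sort by one bit, the zeros of an input block go to consecutive output cells, and so do its ones. Suppose both starting points are publicly known to within $O(s)$, where $s$ is the block length. We can then rewrite two windows of length $O(s)$ and hide the exact offsets inside them. The following subroutine supplies the estimates.

### 3.2 Subroutine: The Guide of a Word

Put $s=hR$ and $m=\lceil N/s\rceil$. For a binary word $w$ of length at most $N$, let $f(t)$ be the number of ones among the first $t$ letters of $w000\cdots$. Draw independent tree noises $\eta$ and $\xi$. The *guide* of $w$ is the vector $G(w,\eta,\xi)=(g_0,\ldots,g_m)$ with
$$g_0=0,\qquad g_j=f(js+\eta_j)+\xi_j\quad(1\le j\le m).$$
Since $f$ grows by $0$ or $1$ at each step,
$$f(js)\le g_j\le f(js)+2s.\tag{2}$$

**Lemma 3.1 (Main Lemma).** *If $w'$ has length at most $N$ and is obtained from $w$ by inserting one letter, then their guides are within distance $4h\alpha$.*

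*Proof.* Let the letter $b$ be inserted after the first $p$ letters, and let $f'$ be the counting function of $w'$. Then
$$f'(t)=f(t)\ \ (t\le p),\qquad f'(t+1)=f(t)+b\ \ (t\ge p),$$
and $|f'(t)-f(t)|\le1$ for all $t$.

Put $q=\lfloor p/s\rfloor$. Whatever the value of $\eta$, the position $js+\eta_j$ is at most $p$ for $j<q$ and exceeds $p$ for $j>q$. Hence
$$G(w',\ \eta+\mathbf 1_{>q},\ \xi)=G(w,\ \eta,\ \xi+b\mathbf 1_{>q}+c\mathbf 1_{=q})$$
for some $c\in\{-1,0,1\}$ that may depend on $\eta$ but not on $\xi$.

By Lemma 2.3 applied to $\eta$, the left side is within $2h\alpha$ of $G(w',\eta,\xi)$. By Lemma 2.3 applied to $\xi$, for each fixed $\eta$, the right side is within $2h\alpha$ of $G(w,\eta,\xi)$. Fact 2.1(a) and (b) finish the proof. ∎

### 3.3 Detailed Algorithm for One Bit

Assume $s\le N$. Let $w$ be the word of key bits of the input $I[1..N]$. *Block $j$* consists of positions $js+1,\ldots,(j+1)s$, padded with dummies beyond $N$. The records of block $j$ with bit $b$ belong in the output cells $D_b+1,D_b+2,\ldots$, where
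$$D_0=js-f(js),\qquad D_1=N-f(ms)+f(js).$$
We estimate these offsets by
$$E_0=js-g_j,\qquad E_1=N-g_m+g_j-2s .$$
By (2), $0\le D_b-E_b\le4s$ for both values of $b$.

**SortBit$(I)$:**

1. Compute the guide in one scan. Keep the running count in a register, save it in another register at position $js+\eta_j$, and write $g_j$ at the end of block $j$.
2. For $j=0,\ldots,m-1$ and $b=0,1$, keeping $D_b$ in a register:
   - Fill an array $\mathsf{Buf}$ with block $j$ and $4s$ extra dummies.
   - Give tag $0$ to exactly $D_b-E_b$ of the extra dummies. Tag each record with bit $b$ by its input position, and tag everything else $\infty$. Sort $\mathsf{Buf}$ obliviously by tag.
   - For each $i\in[1..5s]$ with $1\le E_b+i\le N$, conditionally write $\mathsf{Buf}[i]$ to $\mathsf{Out}[E_b+i]$, the condition being that it is a record with bit $b$.

**Lemma 3.2.** *SortBit sorts stably in time $O(N\log s)$, and its access pattern is a function of the guide of $w$.*

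*Proof.* The $i$-th record with bit $b$ in the block lands in $\mathsf{Buf}[D_b-E_b+i]$. It is therefore written to $\mathsf{Out}[D_b+i]$, as required. The only addresses that vary are determined by $E_0$ and $E_1$, and hence by the guide. The time is dominated by $2m$ sorts of $5s$ items. ∎

### 3.4 Extension to Longer Keys

*Proof of Theorem 1.1.* If $k>\log N$, sort obliviously by key and position, in time $O(N\log N)=O(kN)$.

Otherwise take $\alpha=\min(\epsilon,1)/(8kh)$. By (1), $\log s=O(\Lambda)$. If $s>N$, one oblivious sort is again fast enough. If $s\le N$, run SortBit on each key bit, from least to most significant, with fresh noise. This is radix sort, and it takes time $O(kN\Lambda)$.

The input of pass $i$ is the original array stably sorted by its $i-1$ lowest bits, so it does not depend on the noise. Take two neighboring original arrays, and delete the differing record from each input of pass $i$. The same array remains in both cases, namely the other $N-1$ records stably sorted by those bits.

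Thus the two words of pass $i$ are each one insertion away from a common word. By Lemma 3.1, their guides are within $8h\alpha$. The $k$ guides are independent, so we can exchange them one at a time, for a total distance of at most $8kh\alpha=\min(\epsilon,1)$. Lemma 3.2 and Fact 2.1(c) and (d) give the theorem. ∎

## 4 DIFFERENTIALLY OBLIVIOUS MERGING

### 4.1 Intuition

Let $I_0$ and $I_1$ be the sorted input arrays. Order their records by key, breaking ties first by array and then by position. Define $w_t\in\{0,1\}$ to be the index of the array containing the $t$-th record. The first $t$ records are then
$$I_0[1..t-f(t)]\quad\text{and}\quad I_1[1..f(t)].$$
The word $w$ is not available in advance. However, $g_j$ locates two short windows that contain the next $2s$ records. Sorting these windows yields both the next output block and $g_{j+1}$.

### 4.2 Detailed Algorithm

Extend both arrays by sentinels larger than every key. Under our tie rule the sentinels of $I_0$ come first, which agrees with padding $w$ by zeros. Let $s$ and $m$ be as in Section 3.2.

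**Merge$(I_0,I_1)$:** If $s>N$, use one oblivious sort. Otherwise draw $\eta$ and $\xi$, set $g_0=0$, and do the following for $j=0,\ldots,m-1$.

1. Put $a_0=\max(0,\,js-g_j)$ and $a_1=\max(0,\,g_j-2s)$.
2. Copy $I_0[a_0+1..a_0+4s]$ and $I_1[a_1+1..a_1+4s]$ to $\mathsf{Buf}$, marking each record with its array and position. Sort $\mathsf{Buf}$ obliviously.
3. For $js<t\le\min((j+1)s,N)$, copy $\mathsf{Buf}[t-a_0-a_1]$ to $\mathsf{Out}[t]$.
4. Put $t=(j+1)s+\eta_{j+1}$. Scanning all of $\mathsf{Buf}$, count the records of $I_1$ in its first $t-a_0-a_1$ cells. Set $g_{j+1}=a_1+\text{count}+\xi_{j+1}$.

**Lemma 4.1.** *Merge is correct and takes time $O(N\log s)$. Its access patterns on neighboring inputs are within distance $16h\alpha$.*

*Proof.* The case $s>N$ is immediate. Otherwise, suppose inductively that $g_j$ is the $j$-th entry of $G(w,\eta,\xi)$. By (2),
$$0\le js-f(js)-a_0\le2s,\qquad 0\le f(js)-a_1\le2s .$$
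So for every $t\in[js..(j+2)s]$,
$$a_0\le t-f(t)\le a_0+4s,\qquad a_1\le f(t)\le a_1+4s .$$
The first $t$ records of the merge therefore consist of $I_0[1..a_0]$, $I_1[1..a_1]$, and $t-a_0-a_1$ records of $\mathsf{Buf}$. The latter must be the smallest records in $\mathsf{Buf}$.

Comparing this statement for $t-1$ and $t$ shows that Step 3 outputs the $t$-th record. It also shows that $a_1+\text{count}=f(t)$ in Step 4, so $g_{j+1}$ is the next entry of the guide. The time is dominated by $m$ sorts of $8s$ items.

The access pattern is determined by the offsets $a_0,a_1$, and hence by the guide. The word $w$ depends only on the two multisets of keys, and removing one key from either multiset deletes one letter. The words of neighboring inputs are thus connected by at most two deletions and two insertions, through words of length at most $N$. Apply Lemma 3.1 to each step. ∎

*Proof of Theorem 1.2.* Take $\alpha=\min(\epsilon,1)/(16h)$, and use Lemma 4.1, (1) and Fact 2.1(d). ∎

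## 5 DIFFERENTIALLY OBLIVIOUS RANGE QUERIES

### 5.1 Adaptive Security

We use the definition in [6, Section 6.2.2]. At each step an unbounded adversary, having seen the access pattern so far, proposes a pair of operations $(\mathsf{op}^0,\mathsf{op}^1)$. The two are equal except in at most one step, where both are insertions. In experiment $b$ the data structure executes $\mathsf{op}^b$. The adversary's outputs in the two experiments must satisfy the $(\epsilon,\delta)$ inequality. The number of queries is unrestricted.

### 5.2 Subroutine: Interior Points

Two nondecreasing sequences $y,y'$ of length $z$ *interlace* if $y_i\le y'_{i+1}$ and $y'_i\le y_{i+1}$ for all $i<z$. The *depth* of $x$ in $y$ is
$$\min\big(\#\{i:y_i\le x\},\ \#\{i:y_i\ge x\}\big).$$
Its values in two interlacing sequences differ by at most one.

For integers $0\le x\le x'$, let $\mathrm{sc}(x,x')$ be the bit length of $x\oplus x'$. Equivalently, it is the least $\ell$ such that $[x..x']$ lies in a dyadic interval of length $2^\ell$. It cannot decrease when $[x..x']$ is enlarged.

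Put $u_1=2$, $u_{r+1}=2^{u_r}-1$ and $z_r=(2^r-1)(2R+1)$. The following algorithm takes a nondecreasing sequence $y$ of length $z=z_r$ with entries in $[0..u_r]$. Its middle index is $\mu=(z+1)/2$.

**Interior$_r(y)$:**

1. If $r=1$, the candidates are $0,1,2$. Otherwise:
   - Compute $c_i=\mathrm{sc}(y_{\mu-i},y_{\mu+i})$ for $i=1,\ldots,z_{r-1}$, and let $\ell=\mathrm{Interior}_{r-1}(c)$.
   - Let $J$ be the dyadic interval of length $2^\ell$ containing $y_\mu$. The candidates are $\min J$, $\min J+\lfloor2^{\ell-1}\rfloor$ and $\max J$.
2. Add an independent $\mathrm{Bin}(R,\frac12)$ variable to the depth of each candidate. Return the first candidate with the largest sum.

The recursive call is valid because $c$ is nondecreasing with entries in $[0..u_{r-1}]$.

**Lemma 5.1.** *Interior$_r$ returns a point of $[y_1..y_z]$ in time $O(z)$, with a fixed access pattern. Its outputs on interlacing inputs are within distance $3r\alpha$.*

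*Proof.* Each level of the recursion makes $O(1)$ scans, and the lengths at least halve. This gives the time bound and the fixed pattern. We prove the other claims by induction on $r$.

*Correctness.* Every point of $K=[y_{R+1}..y_{z-R}]$ has depth at least $R+1$. If some candidate lies in $K$, then the winner has depth at least $1$, since the noise lies in $[0..R]$. So it suffices to find a candidate in $K$.

For $r=1$, the point $y_{R+1}$ is one. For $r>1$, we have $\mu-z_{r-1}=R+1$ and $\mu+z_{r-1}=z-R$. By induction, $\ell\le c_{z_{r-1}}=\mathrm{sc}(\min K,\max K)$. Both $K$ and $J$ contain $y_\mu$. If $K\not\subseteq J$, then $K$ contains an endpoint of $J$. If $K\subseteq J$, then $\mathrm{sc}(\min K,\max K)=\ell$. In that case either $\ell=0$ and $K=J$, or $K$ meets both halves of $J$ and contains the middle candidate.

*Privacy.* Let $y$ and $y'$ interlace, and first let $r>1$. Since
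$$[y_{\mu-i}..y_{\mu+i}]\subseteq[y'_{\mu-i-1}..y'_{\mu+i+1}]$$
and symmetrically, the sequences $c$ and $c'$ interlace. In the run on $y$, draw $\ell$ from $\mathrm{Interior}_{r-1}(c')$ instead. By induction this costs distance $3(r-1)\alpha$.

Now $\ell\ge c'_1$, so a single dyadic interval of length $2^\ell$ contains $[y'_{\mu-1}..y'_{\mu+1}]$. It thus contains both $y_\mu$ and $y'_\mu$. Given $\ell$, the two runs therefore have the same candidates, as they also do when $r=1$. Exchanging the three depths costs a further $3\alpha$ by Lemma 2.2. ∎

### 5.3 Subroutine: Indexing a Sorted Array

Let $r$ be least with $u_r\ge U-1$. The number $u_r$ exceeds a tower of $r-1$ twos, so $r\le\log^*U+1$. From now on $z=z_r$, and the block length $s$ is the least power of two with $s\ge hR+z$.

**Index$(X)$**, for a sorted array $X$ of $n\le N$ keys, where $s$ divides $n$:

1. Draw tree noise $\eta$.
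2. For each block $j=0,\ldots,n/s-1$, extract the *slice* $X[js+\eta_j+1..js+\eta_j+z]$, which lies inside the block. To do so, copy the block, tag the keys of the slice by position and the others by $\infty$, and sort obliviously.
3. Apply Interior$_r$ to the slice, and release the result as the *separator* $P_j$.

**Lemma 5.2.** *Index takes time $O(n\log s)$ with a fixed access pattern, and $P_j$ lies between the first and last keys of block $j$. If one key of the multiset is replaced, the two separator vectors are within distance $(4h+6r)\alpha$.*

*Proof.* The first sentence follows from Lemma 5.1. For the second, extend arrays by copies of $U-1$, so that slices are defined for shorter arrays too. It suffices to bound by $(2h+3r)\alpha$ the effect of inserting one key into a sorted array $X$ of length $n-1$.

Let $X'$ be the result of inserting it after position $p$, and put $q=\lfloor p/s\rfloor$. In the run on $X'$, replace $\eta$ by $\eta+\mathbf 1_{>q}$, at a cost of $2h\alpha$. For each fixed $\eta$, the runs on $X$ and $X'$ now have identical slices for all $j\ne q$. The two slices for $j=q$ interlace, because $X'[i]\le X[i]\le X'[i+1]$ for all $i$. Lemma 5.1 bounds their contribution by $3r\alpha$. ∎

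### 5.4 The Construction

Use $\alpha=\min(\epsilon,1)/(32h(h+r))$ in all calls to Merge and Index. Under the hypotheses of Theorem 1.3, both $R$ and $2^r$ are polylogarithmic in $N$, and hence so is $s$. Also $s\ge R\ge h^2$.

**In-memory structure.** The records are kept in sorted arrays of distinct sizes $2^i$, with $0\le i<h$, at addresses fixed in advance. Arrays of size at least $s$ have separators. One balanced search tree holds all current separators. Each node stores, in $h$ consecutive words, how many separators of each array lie in its subtree.

Inserting or deleting a separator takes time $O(h^2)$. One search finds the rank of a given key among the separators of every array. It takes time $O(h^2)$ and touches $O(h)$ regions.

**Insertion.** Make the new record an array of size one. While two arrays have equal size, Merge them. If the resulting array has size at least $s$, Index it. Update the search tree.

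**Query $[x..x']$.** Return all arrays of size less than $s$. For every other array, find
$$i=\#\{j:P_j<x\},\qquad i'=\#\{j:P_j\le x'\},$$
and return those of its blocks $i-1,\ldots,i'$ that exist.

*Proof of Theorem 1.3.*

*Correctness and cost.* The separators of an array are nondecreasing, and the keys in block $j$ lie between $P_{j-1}$ and $P_{j+1}$ when these exist. So blocks before $i-1$ and after $i'$ contain no match, while blocks $i+1,\ldots,i'-2$ contain only matches. Each array therefore contributes at most $4s$ nonmatching records, read from one contiguous region. A query takes time $O(L+hs)$ and touches $O(h)$ regions.

Each record takes part in at most $h$ calls to Merge and $h$ calls to Index, and each call costs $O(\log s)$ per record. Tree updates cost $O(h^2/s)=O(1)$ per indexed record. The amortized insertion time is $O(h\log s)=O(\log N\log\log N)$.

*Privacy.* We may assume that the adversary obeys the rule of Section 5.1 on every possible view, by halting it when it does not. Call the access pattern of a Merge call, or the separators of an Index call, its *transcript*. The entire access pattern is determined by the operation types, the query ranges and the transcripts.

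Every call uses fresh coins, and its input is a deterministic function of the records inserted so far. At most $2h$ calls involve the record on which the two operation sequences differ. All other calls have the same input under both sequences.

In hybrid $i$, for $0\le i\le2h$, generate the transcripts of the first $i$ affected calls from the inputs under sequence $0$. Generate the remaining transcripts from the inputs under sequence $1$. The extreme hybrids are the two experiments.

Hybrids $i-1$ and $i$ agree until the $i$-th affected call, if there is one. Condition on everything before that call, including the adversary's coins. Its two possible inputs are then fixed and differ by one replacement. By Lemmas 4.1 and 5.2, the two transcripts are within distance $16(h+r)\alpha$. The rest of the interaction is the same randomized function of this transcript in both hybrids.

By Fact 2.1, the two experiments are within distance $2h\cdot16(h+r)\alpha=\min(\epsilon,1)$, which proves the theorem. ∎
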